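# Combinatorial Bandits under Strategic Manipulations with Unknown Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arms that want to be selected may inflate the rewards they report. For combinatorial bandits with such arms, Dong, Li, Li and Wang proved an $O(m\log T+mB_{max})$ regret bound when the largest budget $B_{max}$ is known. They conjectured that linear growth in the budget is unavoidable. We give an algorithm that knows nothing about the budgets and satisfies their bound, constants included. Its regret is also at most $(1+\epsilon)\sum_i\lambda_iB_i+O(\epsilon^{-2}\log T)$, simultaneously for all $\epsilon\in(0,1]$ and all vectors $\lambda$ in an explicit set of instance-dependent prices. This holds for every monotone, smooth reward and every approximation oracle. For Gaussian rewards and exact oracles with generic tie-breaking, no consistent algorithm attains any other price vector. We also prove the conjecture, with the sharp constant and in every Nash equilibrium, even if the learner knows all budgets.

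## 1 Introduction

Platforms for crowdsourcing, recommendation and viral marketing repeatedly select groups of participants and learn from their feedback. Combinatorial multi-armed bandits (CMAB) are the standard model of this process [1]. Participants benefit from being selected, so their feedback may be inflated.

Dong, Li, Li and Wang [2] model this by letting each of $m$ arms add a total of at most $B_i$ to its reports. Their algorithm, SCUCB, takes $B_{max}=\max_iB_i$ as input. Assuming that optimal arms do not manipulate, their main theorem bounds its regret by
$$
m\Delta_{max}\left(\frac{8B_{max}}{f^{-1}(\Delta_{min})}+\frac{6\log T}{f^{-1}(\Delta_{min})^2}+\frac{\pi^2}{3}+1\right).\tag{1}
$$
Here $f$ is the smoothness function of the reward, and $\Delta_{min},\Delta_{max}$ are the extreme suboptimality gaps.

We remove both assumptions and determine the correct budget term. For $f(x)=Lx$, the term $8LmB_{max}\Delta_{max}/\Delta_{min}$ becomes $(1+\epsilon)L\sum_iB_i$ (Theorem 5). The same algorithm adapts to the individual instance (Theorem 7). For example, with linear rewards and an exact oracle, its budget term is $1+\epsilon$ times the total budget of the arms outside the optimal subset. Theorems 9 and 10 give matching lower bounds. Proposition 11 shows that no sharper analysis of SCUCB or ordinary combinatorial UCB (CUCB) could give these results.

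### 1.1 Motivating Example

Suppose a worker inflates her early scores by a total of $B$. After $n$ tasks, her average is still too high by $B/n$. If the platform selects teams, this bias first promotes a team that depends heavily on her. It later promotes a team that depends on her less, and so on. The losses accumulate like $\sum_nB/n$, so the platform pays many times for one manipulation. Our algorithm pays for it essentially once.

## 2 Related Work

Chen, Wang and Yuan [1] introduced CUCB for nonlinear rewards with approximation oracles. Kveton et al. [3] obtained tight bounds for linear rewards. Wang and Chen [4] treated probabilistically triggered arms, and we borrow their device of subtracting a share of the gap from each arm's estimation error.

**Adversarial corruptions.** In the model of Lykouris, Mirrokni and Paes Leme [5], the adversary commits to its corruption before seeing the action. For linear rewards on subsets of size at most $k$ and an exact oracle, Xu and Li [6] obtain regret $\tilde O(C+k^2m/\Delta_{min})$ under total corruption $C$. A strategic arm pays only when pulled, so such bounds do not transfer to our setting.

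**Adversarial attacks.** An attacker who sees the action and can lower rewards defeats UCB with a logarithmic budget [7]. Against such an attacker, regret polylogarithmic in $T$ and polynomial in an unknown budget is impossible [8]. The sign restriction on manipulations is therefore essential.

**Strategic manipulations.** When one arm is pulled per round, Feng, Parkes and Xu [9] show that plain UCB has regret $O(\sum_i(B_i+\log T/\Delta_i))$, with coefficient 3 on the budgets. The observation that inflation preserves optimism comes from this line of work. Their lower bounds concern three particular algorithms. Esmaeili, Shin and Slivkins [10] obtain coefficient 1 up to an $o(T)$ error, again with one arm per round. The closest combinatorial result we know is (1).

**Rotting bandits.** Taking the smallest confidence bound over several windows is the RAW-UCB index of Seznec, Ménard, Lazaric and Valko [11], who also use geometric window lengths. Their analysis concerns decreasing means, whereas manipulations can rise and fall adaptively. Our contributions are the budget accounting for this index (Lemma 4) and the characterization of prices.

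## 3 Problem Formulation

There are $m$ arms and a family $\mathcal S$ of nonempty feasible subsets, each of size at most $k$, that covers $[m]$. The horizon is $T>m$. The successive rewards $x_{i,1},x_{i,2},\dots$ of arm $i$ are i.i.d. and $\sigma$-sub-Gaussian, with mean $\mu_i$ in a known closed interval $I$, such as $[0,1]$ or $\mathbb R$. The constants in (1) come from Hoeffding's inequality on $[0,1]$, which corresponds to $\sigma=1/2$.

In round $t$ the principal plays $S_t\in\mathcal S$ and receives a report from each of its arms. On its $n$-th pull, arm $i$ reports $x_{i,n}+z_{i,n}$, where
$$
z_{i,n}\ge0,\qquad \sum_nz_{i,n}\le B_i .
$$
Let $K_{i,t}$ count the pulls of arm $i$ through round $t$. The arm's utility is $\mathbb E K_{i,T}$. Our upper bounds allow all arms to collude and to use the whole history, including the current subset and rewards.

The expected reward $r_\nu(S)$ is defined for all mean vectors $\nu\in I^m$ and satisfies two conditions.

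- **Monotonicity.** If $\nu\le\nu'$ coordinatewise, then $r_\nu(S)\le r_{\nu'}(S)$.
- **Bounded smoothness.** For an increasing bijection $f$ of $[0,\infty)$, we have $|r_\nu(S)-r_{\nu'}(S)|\le f(\max_{i\in S}|\nu_i-\nu'_i|)$.

The maximum is over $S$, as in [1] and in the proof of (1). Write $OPT_\nu=\max_{S}r_\nu(S)$.

**Definition 1 (Approximation oracle).** An answer $S$ to a query $\nu$ is *successful* if $r_\nu(S)\ge\alpha\,OPT_\nu$. An $(\alpha,\beta)$-oracle uses fresh randomness and succeeds with probability at least $\beta$. It is *exact* if $\alpha=\beta=1$. When $\beta<1$, we make the usual assumption that $r_\mu\ge0$.

**Definition 2 (Regret).** $Regret(T)=T\alpha\beta\,OPT_\mu-\mathbb E\sum_{t=1}^Tr_\mu(S_t)$.

## 4 Windowed Combinatorial UCB

For $n\ge1$, define the window lengths and confidence radii
$$
W(n)=\{n\}\cup\{2^j:j\ge0,\ 2^j<n\},\qquad c_t(w)=\sqrt{6\sigma^2\log t/w}.
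$$
Let $\tilde\mu_{i,t}(w)$ be the average of the last $w$ reports of arm $i$ before round $t$. Since manipulations are nonnegative, every window gives a valid upper confidence bound. The algorithm uses the smallest.

> **Algorithm 1: WCUCB**
>
> 1. For $t=1,\dots,m$, play any feasible subset containing arm $t$.
> 2. For $t>m$, let $\bar\mu_{i,t}$ be the projection onto $I$ of
> $$\min_{w\in W(K_{i,t-1})}\big\{\tilde\mu_{i,t}(w)+c_t(w)\big\},$$
> and play $S_t=\mathbf{oracle}(\bar\mu_{1,t},\dots,\bar\mu_{m,t})$.

The algorithm does not use $B$, $T$, $f$, $\alpha$ or $\beta$. With prefix sums, a round takes $O(m\log t)$ operations and one oracle call.

Let $\Delta(S)=(\alpha\,OPT_\mu-r_\mu(S))_+$, and call $S$ *suboptimal* if $\Delta(S)>0$. Let $\Delta^i_{min}$ and $\Delta^i_{max}$ be the smallest and largest gaps of suboptimal subsets containing $i$. Put $\Delta_{min}=\min_i\Delta^i_{min}$, $\Delta_{max}=\max_S\Delta(S)$, and
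$$
\delta_i=f^{-1}(\Delta^i_{min}),\qquad L_i=\max_{S\ni i,\ \Delta(S)>0}\frac{\Delta(S)}{f^{-1}(\Delta(S))}.
$$
Sums involving these quantities omit arms that lie in no suboptimal subset. If $f$ is concave, then $L_i=\Delta^i_{min}/\delta_i$. If $f(x)=Lx$, then $L_i=L$.

**Lemma 3.** Let $E_t$ be the event that, for every previously pulled arm $i$ and every $w\in W(K_{i,t-1})$, the average of its last $w$ true rewards before round $t$ is within $c_t(w)$ of $\mu_i$. Then $\sum_t\mathbb P(\lnot E_t)\le\frac52m$.

The key lemma controls the cumulative overestimate. Write $e_{i,t}=\bar\mu_{i,t}-\mu_i$.

**Lemma 4.** On $E_t$, every previously pulled arm has $e_{i,t}\ge0$. For every arm $i$, integer $q\ge1$ and $\theta>0$, on every sample path,
$$
\sum_t(e_{i,t}-\theta)_+\le\Big(1+\frac1q\Big)B_i+\frac{96q\sigma^2\log T}{\theta}.
$$
The sum is over rounds $t\le T$ in which $E_t$ holds and arm $i$ is pulled, excluding its first pull.

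**Theorem 5.** For all budgets and strategies, and every integer $q\ge1$, WCUCB with an $(\alpha,\beta)$-oracle satisfies
$$
Regret(T)\le\sum_i\min\{P_i,Q_i\}+\tfrac72m\Delta_{max},
$$
where
$$
P_i=L_i\left(\Big(1+\frac1q\Big)^2B_i+\frac{96(q+1)^2\sigma^2\log T}{\delta_i}\right),\qquad
Q_i=\Delta^i_{max}\left(\frac{2B_i}{\delta_i}+\frac{24\sigma^2\log T}{\delta_i^2}\right).
$$

*Proof sketch.* As a window of fixed length $w$ slides, it counts each manipulation $w$ times with weight $1/w$. Its total bias is therefore at most $B_i$. To reduce noise we must lengthen the window, and each change counts one block of manipulations again. The index is a minimum over windows, so the analysis can choose the times of these changes in hindsight. Choosing the least manipulated of $q$ candidate blocks each time adds only $B_i/q$. This gives Lemma 4. We then charge each suboptimal round to its most overestimated arm. Appendix A has the full proof. ∎

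At $\sigma=1/2$, the bound using $Q_i$ is at most (1) term by term. The bound using $P_i$ removes the ratio between gaps. The integer $q$ appears only in the analysis, so on a fixed instance the regret is at most $(1+o(1))\sum_iL_iB_i$ whenever this sum is $\omega(\log T)$.

The function $f$ may overstate the harm that a particular arm can do. The next definition measures this harm directly.

**Definition 6 (Prices).** The price set $\Lambda$ consists of all $\lambda\in[0,\infty)^m$ such that
$$
\Delta(S)\le\sum_{i\in S}\lambda_i(\nu_i-\mu_i)
$$
whenever $\nu\in I^m$, $\nu\ge\mu$, and $S$ is a successful answer that the oracle can give at $\nu$.

**Theorem 7.** Simultaneously for all $\lambda\in\Lambda$ and integers $q\ge1$, WCUCB satisfies
$$
Regret(T)\le\Big(1+\frac1q\Big)^2\sum_i\lambda_iB_i+96(q+1)^2\sigma^2k\sum_i\frac{\lambda_i^2\log T}{\Delta^i_{min}}+\tfrac72m\Delta_{max}.
$$

Lemma 4 also gives a gap-free bound and covers probabilistically triggered arms [4], the usual model for online influence maximization. In that model:

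- Rewards lie in $I=[0,1]$, and each arm's observed true rewards remain i.i.d. Manipulations affect reports only.
- Given the past, action $S$ pulls arm $i$ with probability $p_i(S)$. At most $k$ arms have $p_i(S)>0$, and this condition replaces $i\in S$ in the definition of the gaps.
- Smoothness takes the form $|r_\nu(S)-r_\mu(S)|\le L\sum_ip_i(S)|\nu_i-\mu_i|$.

Here WCUCB skips initialization and gives unpulled arms index 1.

**Corollary 8.** Let $q\ge1$ be an integer.

(a) In the model of Section 3 with concave $f$,
$$
Regret(T)\le Tf\left(\Big(1+\frac1q\Big)\frac{\|B\|_1}{T}+20\sigma\sqrt{\frac{qm\log T}{T}}\right)+\tfrac72m\Delta_{max}.
$$

(b) With triggered arms and $\sigma=1/2$,
$$
Regret(T)\le\Big(1+\frac1q\Big)^2L\|B\|_1+24(q+1)^2kL^2\sum_i\frac{\log T}{\Delta^i_{min}}+2Lm+\tfrac52m\Delta_{max}.
$$

## 5 Lower Bounds in the Strategic Budget

In this section $\alpha=\beta=1$, and rewards are independent Gaussians of variance $\sigma^2$. As in [2], each arm's strategy uses only its own history.

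We first show that $\Lambda$ is exactly the set of attainable prices. Call an algorithm *consistent* if it is not told the budgets and has regret $o(T)$ on every instance with truthful arms. It may know $T$ and the reward function.

A convention for ties is needed. Call an exact oracle *generic* if each answer at $\nu$ is the unique maximizer along some sequence $\nu^j\to\nu$ in $I^m$ with $\nu^j_i\ge\nu_i$ whenever $\nu_i<\sup I$. Such an oracle exists if vectors with a unique maximizer are dense. Indeed, choose such vectors in the required orthant, pass to a subsequence with a common maximizer, and use continuity. This covers every family in which the functions $\nu\mapsto r_\nu(S)$ are distinct polynomials.

**Theorem 9.** Suppose the oracle is generic and $\mu_i<\sup I$ for all $i$. For $\lambda\in[0,\infty)^m$, the following are equivalent, with remainder terms uniform over budgets and strategies.

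(a) $\lambda\in\Lambda$.

(b) For every $\epsilon>0$, WCUCB has regret at most $(1+\epsilon)\lambda\cdot B+O(\log T)$ at $\mu$.

(c) For every $\epsilon>0$, some consistent algorithm has regret at most $(1+\epsilon)\lambda\cdot B+o(T)$ at $\mu$.

Thus WCUCB matches every linear budget term that a consistent algorithm can guarantee, even one designed for $\mu$.

One might hope to do better by knowing the budgets or exploiting the arms' incentives. Call an algorithm *uniformly good* if, for every mean vector and every $\eta>0$, there is a constant $C$ such that its regret is at most $C(T^\eta+\|B\|_1)$ for all horizons, budgets and strategies. It may know $T$, the reward function and every $B_i$.

**Theorem 10.** Let $I=\mathbb R$. On the following instances, take any uniformly good algorithm and any budgets $B=B(T)$ that vanish on the optimal subset $S^*$ and satisfy $\|B\|_1=o(T)$. The bounds hold as $T\to\infty$ for worst-case strategies, and also uniformly over all Nash equilibria.

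(a) For every concave $f$ and all $\Delta_2,\dots,\Delta_m>0$, there is an instance with smoothness function $f$, $S^*=\{1\}$ and $\Delta^i_{min}=\Delta_i$, on which
$$
Regret(T)\ge(1-o(1))\sum_{i\ge2}L_i\left(B_i+\frac{2\sigma^2\log T}{\delta_i}\right).
$$

(b) On every instance with linear rewards, all $k$-subsets feasible and a unique optimum,
$$
Regret(T)\ge(1-o(1))\sum_{i\notin S^*}\left(B_i+\frac{2\sigma^2\log T}{\Delta^i_{min}}\right).
$$

An algorithm with regret $O(\log T)$ plus a sublinear function of $B_{max}$ would be uniformly good, and would contradict these bounds. This proves the conjecture in Section 4 of [2]. Part (a) matches $\sum_iP_i$ with $q=1$ up to a universal factor for all sublinear budgets. When $\|B\|_1=\omega(\log T)$, it matches Theorem 5 up to a factor $1+o(1)$.

## 6 Examples

We compare the algorithms analytically and report no simulations.

### 6.1 Baseline Algorithms

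CUCB and SCUCB both use indices at least as large as the average of all past reports. Any such index can lose an unbounded factor.

**Proposition 11.** For each $J\ge1$ there is an instance with $m=J+2$, $f(x)=x$, an exact oracle, $T=8^J+2$, and a single strategic arm of budget $B=4^J$, with the following property. One strategy gives CUCB and SCUCB regret at least $JB/4$. Under every strategy, WCUCB has regret at most $(1+o(1))B$ as $J\to\infty$.

*Proof.* Name the arms $*,0,1,\dots,J$. Let $I=[0,1]$, let all true rewards be zero, and put $a_j=2^{-j}$. The feasible subsets and their rewards are
$$
r_\nu(\{*\})=1,\qquad r_\nu(\{0,j\})=1+a_j/2-(a_j-\nu_0)_+\quad(1\le j\le J).
$$
The gap of $\{0,j\}$ is $a_j/2$. If $\nu_0\ge a_j$, this subset strictly beats $\{*\}$ and every $\{0,l\}$ with $l>j$. The oracle's answer then contains arm 0 and has gap at least $a_j/2$.

Let arm 0 report 1 on its first $B$ pulls. After $n$ pulls, either baseline gives it an index of at least $\min\{1,B/n\}$. After initialization it is therefore pulled as long as $n\le2^JB$, and the horizon accommodates all these pulls. For each $j$, the rounds with $2^{j-1}B<n\le2^jB$ cost at least $2^{j-1}B\cdot a_j/2=B/4$ in total.

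For WCUCB, Theorem 5 with $q=J$ gives $(1+1/J)^2B+O(J^42^J)$. ∎

### 6.2 Worker Selection and Recommendation

These applications commonly use $r_\nu(S)=\sum_{i\in S}\nu_i$, for which $f(x)=kx$. Suppose the oracle is exact and returns $S$ at $\nu\ge\mu$. From $r_\nu(S)\ge r_\nu(S^*)$ we get
$$
\Delta(S)\le\sum_{i\in S\setminus S^*}(\nu_i-\mu_i).
$$
Hence the indicator of $[m]\setminus S^*$ is a price vector. For every feasible family and every $\epsilon\in(0,1]$, Theorem 7 gives
$$
Regret(T)\le(1+\epsilon)\sum_{i\notin S^*}B_i+O\left(\frac{k\sigma^2}{\epsilon^2}\sum_{i\notin S^*}\frac{\log T}{\Delta^i_{min}}+m\Delta_{max}\right).
$$
The corresponding budget term in (1) is $8kmB_{max}\Delta_{max}/\Delta_{min}$. For fixed $\epsilon$, our logarithmic term has the order that is worst-case optimal even without manipulation [3].

## 7 Conclusion

One algorithm, with no information about the budgets, improves (1) and attains the optimal prices of manipulation. Knowing the budgets or assuming equilibrium play does not reduce the worst-case leading constant. Our lower bounds concern exact oracles and Gaussian rewards. The sharp constant when budgets are of order $\log T$ remains open.

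## References

[1] W. Chen, Y. Wang, Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. ICML 2013.

[2] J. Dong, K. Li, S. Li, B. Wang. Combinatorial bandits under strategic manipulations. WSDM 2022. arXiv:2102.12722.

[3] B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS 2015.

[4] Q. Wang, W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. NeurIPS 2017.

[5] T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC 2018.

[6] H. Xu, J. Li. Simple combinatorial algorithms for combinatorial bandits: Corruptions and approximations. UAI 2021.

[7] K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS 2018.

[8] X. Wang, M. Liu, J. Zuo, X. Liu, J. C. S. Lui, M. Hajiesmaili. Stochastic bandits robust to adversarial attacks. ICLR 2025.

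[9] Z. Feng, D. C. Parkes, H. Xu. The intrinsic robustness of stochastic bandits to strategic manipulation. ICML 2020.

[10] S. A. Esmaeili, S. Shin, A. Slivkins. Robust performance incentivizing algorithms for multi-armed bandits with strategic agents. AAAI 2025.

[11] J. Seznec, P. Ménard, A. Lazaric, M. Valko. A single algorithm for both restless and rested rotting bandits. AISTATS 2020.

[12] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.

[13] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. Mathematics of Operations Research, 2019.

## A Regret Analysis of Windowed UCB

### Proof of Lemma 3

Fix an arm, a count $n<t$ and $w\in W(n)$. The average of its true rewards numbered $n-w+1,\dots,n$ deviates from its mean by more than $c_t(w)$ with probability at most $2t^{-3}$. Also,
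$$
\sum_{t>n}t^{-3}\le\sum_{t>n}\frac1{(t-1)t(t+1)}=\frac1{2n(n+1)}.
$$
A union bound over arms, counts and windows gives
$$
\sum_t\mathbb P(\lnot E_t)\le m\sum_{n\ge1}\frac{|W(n)|}{n(n+1)}=m\Big(1+\sum_{j\ge0}\frac1{2^j+1}\Big)\le\frac52m.\qquad∎
$$

### Proof of Lemma 4

Fix the arm and the sample path. Set $z_{i,p}=0$ after its last pull, and write $Z(D)=\sum_{p\in D}z_{i,p}$ for an integer interval $D$.

On $E_t$, every term in the minimum defining the index is at least $\mu_i\in I$. Projection preserves this lower bound and cannot increase the minimum. Thus, with $n=K_{i,t-1}$,
$$
0\le e_{i,t}\le\frac{Z((n-w,n])}{w}+2c_T(w)\qquad\text{for every }w\in W(n).\tag{2}
$$

*Choice of windows.* For $j\ge1$, split $(q2^j,q2^{j+1}]$ into $q$ consecutive blocks of length $2^j$. Let $D_j$ be a block minimizing $Z$, and let $n_j$ be its right endpoint. The ranges for different $j$ are disjoint, so
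$$
\sum_{j\ge1}Z(D_j)\le B_i/q.
$$
Put $n_0=1$ and $D_0=\emptyset$. The $n_j$ are strictly increasing. For $n_j\le n<n_{j+1}$, choose $w(n)=2^j$. Since $2^j\le n_j$ and $n_{j+1}\le q2^{j+2}$, we have
$$
w(n)\in W(n),\qquad w(n)\ge n/(4q).
$$
This choice depends on future manipulations, which is allowed because (2) holds for all windows at once.

*Bias.* Let $b_n=Z((n-w(n),n])/w(n)$. The windows used for $n\in[n_j,n_{j+1})$ lie in $D_j\cup[n_j,n_{j+1})$, and each position lies in at most $2^j$ of them. Hence
$$
\sum_{n\ge1}b_n\le\sum_{j\ge0}\Big(Z([n_j,n_{j+1}))+Z(D_j)\Big)\le\Big(1+\frac1q\Big)B_i .
$$

*Noise.* Let $a=\sqrt{96q\sigma^2\log T}$. Then $2c_T(w(n))\le a/\sqrt n$, and
$$
\sum_{n\ge1}\Big(\frac a{\sqrt n}-\theta\Big)_+\le\int_0^{a^2/\theta^2}\Big(\frac a{\sqrt x}-\theta\Big)dx=\frac{a^2}\theta .
$$

By (2), $(e_{i,t}-\theta)_+\le b_n+(a/\sqrt n-\theta)_+$. Different rounds in the lemma's sum have different counts $n\ge1$, so adding the two estimates completes the proof. ∎

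### Proof of Theorem 5

Let $G_t$ be the event that the oracle succeeds in round $t>m$. Let $\mathcal R$ be the set of rounds $m<t\le T$ in which $E_t$ and $G_t$ hold and $S_t$ is suboptimal.

We have $\mathbb P(G_t)\ge\beta$, and $r_\mu\ge0$ if $\beta<1$. Therefore
$$
\alpha\beta\,OPT_\mu-\mathbb E\,r_\mu(S_t)\le\mathbb E\big[(\alpha\,OPT_\mu-r_\mu(S_t))\mathbb I\{G_t\}\big].
$$
Initialization costs at most $m\Delta_{max}$, so Lemma 3 yields
$$
Regret(T)\le\mathbb E\sum_{t\in\mathcal R}\Delta(S_t)+\tfrac72m\Delta_{max}.\tag{3}
$$

For $t\in\mathcal R$ we have $\bar\mu_t\ge\mu$. Success and monotonicity give $r_{\bar\mu_t}(S_t)\ge\alpha\,OPT_{\bar\mu_t}\ge\alpha\,OPT_\mu$. Thus
$$
\Delta(S_t)\le r_{\bar\mu_t}(S_t)-r_\mu(S_t)\le f\Big(\max_{i\in S_t}e_{i,t}\Big).\tag{4}
$$
Charge the round to one arm attaining this maximum, and let $\mathcal R_i$ be the rounds charged to $i$. For $t\in\mathcal R_i$,
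$$
e_{i,t}\ge f^{-1}(\Delta(S_t))\ge\delta_i.\tag{5}
$$
By (3), it suffices to bound $\sum_{t\in\mathcal R_i}\Delta(S_t)$ by both $P_i$ and $Q_i$.

Take $\theta=\delta_i/(q+1)$. By (5), $e_{i,t}-\theta\ge\frac q{q+1}f^{-1}(\Delta(S_t))$, so
$$
\Delta(S_t)\le L_if^{-1}(\Delta(S_t))\le\Big(1+\frac1q\Big)L_i(e_{i,t}-\theta)_+ .
$$
Summing with Lemma 4 gives $P_i$.

Next use the full window $w=n=K_{i,t-1}$ in (2). Together with (5) and the AM–GM inequality, this gives
$$
n\delta_i\le B_i+\sqrt{24\sigma^2n\log T}\le B_i+\frac{n\delta_i}2+\frac{12\sigma^2\log T}{\delta_i}.
$$
So $n\le2B_i/\delta_i+24\sigma^2\log T/\delta_i^2$. Rounds in $\mathcal R_i$ have distinct counts $n\ge1$, and each costs at most $\Delta^i_{max}$. This gives $Q_i$. ∎

### Proof of Theorem 7

Omit arms with $\lambda_i=0$, and set $\theta_i=\Delta^i_{min}/((q+1)k\lambda_i)$. For $t\in\mathcal R$, Definition 6 gives $\Delta(S_t)\le\sum_{i\in S_t}\lambda_ie_{i,t}$. Also $\sum_{i\in S_t}\lambda_i\theta_i\le\Delta(S_t)/(q+1)$. Subtracting gives
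$$
\Delta(S_t)\le\Big(1+\frac1q\Big)\sum_{i\in S_t}\lambda_i(e_{i,t}-\theta_i)_+ .
$$
Sum over $t\in\mathcal R$, apply Lemma 4 to each arm with threshold $\theta_i$, and use (3). ∎

### Proof of Corollary 8

(a) Let $u_t=\max_{i\in S_t}e_{i,t}$ for $t\in\mathcal R$, and $u_t=0$ otherwise. By Lemma 4,
$$
\sum_tu_t\le T\theta+\Big(1+\frac1q\Big)\|B\|_1+\frac{96qm\sigma^2\log T}\theta .
$$
The best $\theta$ makes the first and last terms sum to at most $20\sigma\sqrt{qmT\log T}$. By (4) and Jensen's inequality, $\sum_{t\in\mathcal R}\Delta(S_t)\le Tf(\sum_tu_t/T)$. Now apply (3).

(b) Lemmas 3 and 4 do not depend on how pulls are selected. Define $\mathcal R$ as before, now over all rounds. There is no initialization, so (3) holds with $\frac52$ in place of $\frac72$.

For $t\in\mathcal R$, the first inequality of (4) and smoothness give $\Delta(S_t)\le L\sum_ip_i(S_t)e_{i,t}$. With $\theta_i=\Delta^i_{min}/((q+1)kL)$, we have $L\sum_ip_i(S_t)\theta_i\le\Delta(S_t)/(q+1)$. Hence
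$$
\Delta(S_t)\le\Big(1+\frac1q\Big)L\sum_ip_i(S_t)(e_{i,t}-\theta_i)_+ .
$$
Both $e_{i,t}$ and the event $t\in\mathcal R$ are determined before arms are triggered. In expectation we may therefore replace $p_i(S_t)$ by the indicator that $i$ is pulled. First pulls contribute at most $2Lm$, since $e_{i,t}\le1$. Lemma 4 bounds the remaining pulls. ∎

## B Lower Bounds in the Strategic Budget

### Proof of Theorem 9

Theorem 7 shows that (a) implies (b). WCUCB is consistent by Theorem 5, so (b) implies (c).

Assume (c). Let $S$ be an answer at $\nu\ge\mu$, and take the sequence $\nu^j$ given by genericity. Since $\mu_i<\sup I$ for all $i$, we have $\nu^j\ge\mu$ for large $j$. Fix such a $j$. Put $v_i=\nu^j_i-\mu_i$ for $i\in S$, and $v_i=0$ otherwise. Passing from $\nu^j$ to $\mu+v$ leaves the reward of $S$ unchanged and raises no other reward. So $S$ is the unique maximizer at $\mu+v$.

Give the arms budgets $B=Tv$, and let arm $i$ add $v_i$ on every pull. The reports have exactly the law of the truthful instance $\mu+v$. A consistent algorithm therefore plays $S$ in $T-o(T)$ rounds in expectation. No round has negative regret, so (c) gives
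$$
(T-o(T))\Delta(S)\le(1+\epsilon)T\,\lambda\cdot v+o(T).
$$
Let $T\to\infty$, then $\epsilon\to0$, then $j\to\infty$. This yields the inequality in Definition 6. ∎

For an algorithm that does not use $T$, the same argument applies to the first $n$ rounds. Budgets $nv$ then force regret $(n-o(n))\Delta(S)$ at every horizon $T\ge n$, so they need not be proportional to $T$.

### Proof of Theorem 10

We show that an arm can secure a certain number of pulls whatever the others do. The argument combines imitation with the change of measure of Lai and Robbins [12], in the form used in [13].

**Lemma 12.** Take an algorithm and budgets as in Theorem 10. Fix $i\notin S^*$ and $v>0$, and let $\nu$ be $\mu$ with coordinate $i$ raised by $v$. Suppose every maximizer at $\nu$ contains $i$. Let arm $i$ add $v$ to its first $N=\lfloor B_i/v\rfloor$ rewards and be truthful afterwards. For each $\eta\in(0,1)$ there is a constant $C'$ such that, for all large $T$ and uniformly over the other arms' strategies,
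$$
\mathbb EK_{i,T}\ge(1-\eta)^2\left(\frac{B_i}v+\frac{2\sigma^2\log T}{v^2}\right)-C'\log(2+\|B\|_1).
$$

*Proof.* Let $\mathbb P$ be the joint law of the actions, the reports of arm $i$, and the histories of the other arms. Let $\mathbb Q$ be the corresponding law when the means are $\nu$ and arm $i$ is truthful, with the same budgets and the same strategies for the other arms. Write $K=K_{i,T}$ and $A=\{K\le T/2\}$.

At $\nu$, each round without arm $i$ costs at least some constant $\gamma>0$. Uniform goodness gives
$$
\mathbb Q(A)\le p:=\frac{2C(T^\eta+\|B\|_1)}{\gamma T}.
$$
For large $T$, we have $p\le\eta$ and $N\le T/2$.

If $\mathbb P(A)<1-\eta$, then $\mathbb EK\ge\eta T/2$. This suffices, because the claimed bound is $o(T)$. Assume from now on that $\mathbb P(A)\ge1-\eta$.

The two experiments can be coupled to agree until report $N+1$ of arm $i$. Hence $\mathbb P(K<N)=\mathbb Q(K<N)\le p$, and
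$$
\mathbb E\min\{K,N\}\ge(1-\eta)N.\tag{6}
$$

Their conditional laws differ only on the later reports of arm $i$, each of which contributes divergence $v^2/(2\sigma^2)$. The chain rule and data processing give
$$
\frac{v^2}{2\sigma^2}\mathbb E(K-N)_+\ge\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(A)\log\frac1{\mathbb Q(A)}-\log2\ge(1-\eta)\log\frac1p-\log2.\tag{7}
$$
Finally, $\log(1/p)\ge(1-\eta)\log T-\log(1+\|B\|_1)-\log(2C/\gamma)$. Combine (6) and (7), using $K=\min\{K,N\}+(K-N)_+$ and $N\ge B_i/v-1$. ∎

For part (a), take the singletons as feasible subsets and $\mu=0$. With $\Delta_1=0$, define
$$
r_\nu(\{i\})=\max_j\Delta_j-\Delta_i+f((\nu_i)_+).
$$
This reward is monotone. A concave $f$ with $f(0)=0$ is subadditive, so bounded smoothness holds. Put $d_i=\delta_i$.

For part (b), order the means decreasingly and put $d_i=\mu_k-\mu_i=\Delta^i_{min}$ for $i>k$.

In both cases, raising the mean of an arm $i\notin S^*$ by $(1+\eta)d_i$ puts it in every maximizer. Also,
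$$
Regret(T)\ge\sum_{i\notin S^*}\Delta^i_{min}\,\mathbb EK_{i,T}.
$$
In (a) this is an equality. In (b) it follows by pairing $S_t\setminus S^*$ with $S^*\setminus S_t$.

Apply Lemma 12 with $v=(1+\eta)d_i$. Its bounds hold simultaneously when all arms outside $S^*$ use the stated strategies. They also hold in every Nash equilibrium, because each arm receives at least as many expected pulls as it would by deviating. In either case,
$$
Regret(T)\ge\Big(\frac{1-\eta}{1+\eta}\Big)^2\sum_{i\notin S^*}\frac{\Delta^i_{min}}{d_i}\left(B_i+\frac{2\sigma^2\log T}{d_i}\right)-O(\log(2+\|B\|_1)).
$$
The budgets vanish on $S^*$, so the sum is $\Omega(\|B\|_1+\log T)$, while the last term is $o(\|B\|_1+\log T)$. The ratio $\Delta^i_{min}/d_i$ equals $L_i$ in (a) and 1 in (b). Since $\eta$ is arbitrary, both claims follow. ∎
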